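# A Dichotomy under ETH for Unfounded Set Checking in Fixed Normal HEX-Programs with Counting Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursion through external atoms obliges a HEX-solver to search its model candidates for unfounded sets. For normal programs this search is easy if all external literals are convex, and for arbitrary ground programs convexity is known to be the limit. We show that the limit is different when the program is fixed and only the data vary. We consider normal programs over a finite set of polynomial-time *counting sources*, which see only the cardinalities of their inputs and the memberships and equalities of their arguments, and which may occur under negation. If all sources are *convex modulo one common prime power*, then the check is polynomial, and every program can be rewritten into one that needs no check. In every other case, some fixed program has no polynomial-time check under the Exponential Time Hypothesis (ETH), and no such rewriting under its nondeterministic version. The same criterion determines, unconditionally, whether polynomially many calls to an additional monotonic black-box source suffice. The main step shows that sources which admit no hardness gadget must be eventually periodic.

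**Keywords:** Answer Set Programming, Unfounded Sets, FLP Semantics, Aggregates, Data Complexity

## 1 Introduction

HEX-programs [9] let the rules of an answer set program consult external sources, which receive predicate extensions as input. Their semantics rests on the FLP reduct [11]. A solver first computes a candidate that agrees with the sources, and then searches for an unfounded set (UFS) that refutes it. The second step is coNP-hard in general, even without disjunction.

Eiter, Fink, Krennwallner, Redl and Schüller [8] asked when this step is tractable or superfluous. They showed that it can be skipped if no dependency cycle passes through an external atom, and proposed semantic information about the sources as a means to handle the remaining programs. The established semantic condition is *convexity* [15]. Alviano and Faber [1] proved it to be exact for ground programs: one non-convex atom, together with all its renamings, lifts reasoning to the second level of the polynomial hierarchy.

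That lower bound applies the atom to unboundedly many different sets of input atoms. The inputs of a HEX-atom, however, are predicate names, and a fixed program contains only boundedly many lists of them, however large the data are. Thus the result does not tell us which sources make the UFS check of a *fixed* program expensive.

We answer this question for normal programs with counting sources. These sources include all polynomial-time aggregates of multisets over a finite set of values, as well as the identity and set difference sources used in [8]. No form of definition, such as a formula or an automaton, is assumed. Our contributions are as follows.

- We introduce *convexity modulo $q$*. If all sources have this property for one prime power $q$, then every fixed normal program has a polynomial UFS check, even in the presence of arbitrary further convex literals. A program that uses only the counting sources can be rewritten so that the check disappears.

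- We prove the converse under ETH, for every finite set of polynomial-time counting sources that may be used with and without default negation. For sources without arguments, the criterion says that all of them are *eventually periodic with a common prime power as period*. In particular, tractability cannot be declared source by source: parity is tractable, and so is divisibility by 3, but under ETH the two together are not.

- We determine, up to a linear factor and for any known family of countermodels, how many calls to an additional monotonic black-box source a deterministic check requires. This yields a version of the dichotomy that needs no complexity assumption.

The closest earlier results concern side constraints that are *given* as congruences. Nägele, Sudakov and Zenklusen [16] and Brakensiek, Gopi and Guruswami [6] discovered the special role of prime powers there, and we use their techniques. The main new step is to show that an arbitrary counting source is hard unless it eventually behaves like a congruence.

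## 2 Preliminaries

### 2.1 HEX-Programs

**Syntax.** A *program* $\Pi$ is a finite set of function-free rules with at most one head atom; thus all our programs are normal. A body literal is an ordinary atom or an external atom $\&g[u_1,\dots,u_r](t_1,\dots,t_l)$, possibly preceded by $\mathrm{not}$. The $u_i$ are predicate names. A *database* $\mathcal D$ is a finite set of facts over predicates of $\Pi$ that occur in no head. We ground $\Pi\cup\mathcal D$ over its own constants, and assume that $\Pi$ has at least one.

**Semantics.** Interpretations are sets of ground atoms. The *reduct* for a model $A$ consists of the ground rules whose bodies hold in $A$. A *countermodel* is a model $B\subsetneq A$ of the reduct; equivalently, $A\setminus B$ is a nonempty unfounded set. The model $A$ is an *answer set* if it has no countermodel.

We call $A$ *compatible* if it is an answer set of the ordinary program in which each external atom is replaced by its truth value under $A$. The problem $\mathrm{CHECK}(\Pi)$ asks, given $\mathcal D$ and a compatible $A$, whether $A$ is an answer set of $\Pi\cup\mathcal D$.

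A literal is *convex* if it holds in $B$ whenever it holds in some $X\subseteq B$ and some $A\supseteq B$. Ordinary, monotonic and antimonotonic literals are convex.

### 2.2 Counting Sources

An *input* is a tuple $\mathbf P=(P_1,\dots,P_r)$ of finite sets of constants, the extensions of unary predicates. Inputs are ordered componentwise. The *type* of a constant $e$ is $\mathrm{tp}_{\mathbf P}(e)=\{i\mid e\in P_i\}$. The *shape* of an argument tuple $\bar a$ in $\mathbf P$ records which of its components are equal and which types they have.

**Definition 1 (Counting Source).** A source $g$ is a *counting source* if its truth value $g(\mathbf P,\bar a)\in\{0,1\}$ depends only on $|P_1|,\dots,|P_r|$ and the shape of $\bar a$ in $\mathbf P$.

For each of the finitely many shapes $\sigma$, let $g_\sigma(v)$, for $v\in\mathbb N^r$, be the value of $g$ when $\bar a$ has shape $\sigma$ and $P_i$ has $v_i$ members outside $\bar a$. We write $\mathbf e_i$ for the unit vectors.

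Throughout, $\mathcal S$ is a finite set of counting sources that are computable in polynomial time. A program is *over $\mathcal S$* if all its external atoms, negated or not, use sources from $\mathcal S$.

### 2.3 Hypotheses and Tools

ETH [14] states that for some $\delta>0$, satisfiability of 3-CNFs with $n$ variables cannot be decided in time $O(2^{\delta n})$. NETH states the same for recognizing unsatisfiability nondeterministically. We use four classical results.

- *Lucas's theorem* implies, for a power $q$ of a prime $p$ and $x\in\mathbb N$, that modulo $p$
$$\binom{x}{q-1}\equiv\begin{cases}1&\text{if }x\equiv-1 \pmod q,\\0&\text{otherwise.}\end{cases}\tag{1}$$
- *Van der Waerden's theorem:* for each $K$ there is $W$ such that every 2-colouring of $W$ consecutive integers contains a monochromatic $K$-term arithmetic progression.
- *Dickson's lemma:* every subset of $\mathbb N^r$ has finitely many minimal elements.
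- *Fagin's theorem* [13]: every isomorphism-closed class of finite structures in NP is definable in existential second-order logic.

## 3 A Criterion for Eliminating the UFS Check

Our criterion requires convexity only for certain triples of inputs.

**Definition 2 (Convexity Modulo $q$).** Let $\mathbf X\subseteq\mathbf B\subseteq\mathbf A$ be inputs. Two constants are *twins* if they have the same type in $\mathbf B$ and the same type in $\mathbf A$. A constant is *moved* if its types in $\mathbf X$ and $\mathbf B$ differ. The triple is a *$q$-chain* if

1. $|X_i|\equiv|B_i|\pmod q$ for all $i$, and
2. every moved constant has at least $q$ unmoved twins.

A source $g$ is *convex modulo $q$* if there are no $q$-chain and tuple $\bar a$ with
$$g(\mathbf X,\bar a)=g(\mathbf A,\bar a)\ne g(\mathbf B,\bar a).$$
The set $\mathcal S$ is *tame* if all its members are convex modulo the same prime power.

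Note that in a $q$-chain, for each $i$, either $X_i=B_i$ or $|X_i|\ge q$.

*Example 1.* Monotonic sources are convex modulo every $q$. The non-convex sources "$|P|$ is odd" and "$|P|\ne1$" are convex modulo 2, since they take the same value on $\mathbf X$ and $\mathbf B$ in every 2-chain.

Set difference, "$a\in P_1\setminus P_2$", is not convex modulo any $q$. Take $S'\subset S$ of sizes $q$ and $2q$, an element $a\in S\setminus S'$, and the chain $(S',\emptyset)\subseteq(S,\emptyset)\subseteq(S,S)$. Its unnegated occurrences are nevertheless convex literals.

**Theorem 1 (Dichotomy).** *Let $\mathcal S$ be a finite set of polynomial-time counting sources.*

*If $\mathcal S$ is tame, then for every normal program $\Pi$ over $\mathcal S$:*

- *(a) $\mathrm{CHECK}(\Pi)$ is decidable in polynomial time. This remains true if $\Pi$ also contains arbitrary convex external literals, evaluated by oracle calls.*
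- *(b) There is a normal program $\Pi'$ without external atoms and positive cycles such that, for every database $\mathcal D$, the answer sets of $\Pi\cup\mathcal D$ are exactly the restrictions of those of $\Pi'\cup\mathcal D$ to the predicates of $\Pi$.*

*If $\mathcal S$ is not tame, then there is a normal program $\Pi_{\mathcal S}$ over $\mathcal S$ such that:*

- *(c) $\mathrm{CHECK}(\Pi_{\mathcal S})$ is not in P under ETH. Under NETH it is not in NP, and $\Pi_{\mathcal S}$ has no rewriting as in (b).*
- *(d) After adding one rule with an unknown monotonic source, no deterministic algorithm performs the check with polynomially many calls to that source.*

We prove (a) and (b) in this section, (c) in Sections 4 and 5, and (d) in Section 6.

The first lemma says that congruences modulo a prime power can be met with few generators. It is essentially due to [16], and the use of polynomials follows [6].

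**Lemma 1 (Few Generators).** *Let $q$ be a power of a prime $p$, let $\mathrm{cl}$ be a closure operator on the subsets of a finite set $B$, and let $S_1,\dots,S_m\subseteq B$. Then some $G\subseteq B$ with $|G|\le m(q-1)$ satisfies $|\mathrm{cl}(G)\cap S_i|\equiv|S_i|\pmod q$ for all $i$.*

*Proof.* Choose $c_i\in\mathbb N$ with $|S_i|+c_i\equiv-1\pmod q$, and define over $\mathbb F_p$
$$\Phi(Y)=\prod_{i=1}^m\binom{|Y\cap S_i|+c_i}{q-1}.$$
By (1), $\Phi(Y)\ne0$ iff $Y$ satisfies all the congruences. The $i$-th factor equals $\sum_{G\subseteq Y\cap S_i}\binom{c_i}{q-1-|G|}$. Hence $\Phi(Y)=\sum_{G\subseteq Y}\alpha_G$, with coefficients that do not depend on $Y$ and vanish for $|G|>m(q-1)$.

For closed $W$ put $\beta(W)=\sum_{\mathrm{cl}(G)=W}\alpha_G$. If $Y$ is closed, then $\Phi(Y)$ is the sum of $\beta(W)$ over the closed $W\subseteq Y$. Since $\Phi(B)\neq0$, there is a minimal closed $W$ with $\beta(W)\ne0$. Then $\Phi(W)=\beta(W)\ne0$, and $W=\mathrm{cl}(G)$ for some $G$ with $\alpha_G\ne0$. □

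Non-convex rules do not define a closure operator. Convexity modulo $q$ lets us replace them by rules that do, once a bounded amount of information about a countermodel has been guessed.

**Proposition 1 (Polynomial Check).** *Fix a tame set $\mathcal S$ and unary predicates $u_1,\dots,u_m$. Consider ground normal programs in which each external literal either uses a source from $\mathcal S$ with inputs among the $u_i$, or is convex. Whether a model $A$ of such a program is an answer set is decidable in polynomial time, counting each evaluation of a convex literal as one step.*

*Proof.* Let $q$ witness tameness and let $R$ be the reduct. Since $A$ is a model, every rule of $R$ has a head, which lies in $A$. Call the external literals of the first kind *counted*.

A *profile* $\theta$ consists of a set $Z$ of at most $q3^m$ constants, a set $E\subseteq A$ of atoms $u_i(z)$ with $z\in Z$, and $m$ residues modulo $q$. A set $X\subseteq A$ *fits* $\theta$ if its atoms $u_i(z)$ with $z\in Z$ are exactly those in $E$, and the number of its $u_i$-atoms has the $i$-th residue for each $i$.

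Obtain $R_\theta$ from $R$ by replacing each counted literal $\ell$ with a literal $\ell_\theta$, which holds in $Y\subseteq A$ iff $\ell$ holds in some fitting $X\subseteq Y$. This literal is monotonic. It can be evaluated in polynomial time, because $X$ matters only through $m$ cardinalities and its $u_i$-atoms over $Z$ and the arguments of $\ell$. All other literals of $R$ are convex and true in $A$, so they are monotonic on subsets of $A$. For $G\subseteq A$, we can therefore compute in polynomial time the least model $\mathrm{cl}_\theta(G)\subseteq A$ of $R_\theta$ that contains $G\cup E$.

The algorithm tests whether $\mathrm{cl}_\theta(G)$ is a countermodel, for every profile $\theta$ and every $G\subseteq A$ with $|G|\le m(q-1)$. These are polynomially many tests. We show that one succeeds if a countermodel $B$ exists.

Partition the constants into at most $3^m$ classes according to their $u_i$-atoms in $B$ and in $A$. Let $Z$ contain $q$ members of each class, or the whole class if it is smaller. Choose the rest of $\theta$ so that $B$ fits.

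Let $X\subseteq B$ fit $\theta$, and let $\ell$ be a counted literal of $R$. The inputs of $\ell$ under $X$, $B$ and $A$ form a $q$-chain. Indeed, the residues agree, and a moved constant lies outside $Z$, so it has $q$ unmoved twins in $Z$. As $\ell$ holds in $A$, its truth in $X$ implies its truth in $B$.

Thus $\ell_\theta$ holds in $B$ only if $\ell$ does. Consequently $B$ is a model of $R_\theta$, and $\mathrm{cl}_\theta$ restricts to a closure operator on the subsets of $B$.

Apply Lemma 1 with $S_i$ the set of $u_i$-atoms in $B$. It yields $G$ with $|G|\le m(q-1)$ such that $W=\mathrm{cl}_\theta(G)$ has the prescribed residues. Since $E\subseteq W\subseteq B$, the set $W$ fits $\theta$. Hence $\ell_\theta$ holds in $W$ whenever $\ell$ does. So $W$ is a model of $R$, and $W\subseteq B\subsetneq A$. □

*Example 2.* Consider the program
$$u(Y)\leftarrow arc(X,Y),u(X).\qquad u(X)\leftarrow node(X),\mathrm{not}\ \&odd[u]().$$
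It has a cycle through a non-convex literal. On a digraph with an even number of nodes, making $u$ true for all nodes gives a compatible set. Its countermodels correspond to the successor-closed sets of odd size. By Lemma 1, it suffices to inspect the sets reachable from single nodes.

Proposition 1 combines with the decomposition in [8, Propositions 3 and 4]. If a countermodel exists, then one differs from $A$ only inside a single strongly connected component $C$ of the dependency graph. We may add the facts $A\setminus C$, keep only the rules with head in $C$, and evaluate in advance the external literals without input atoms in $C$. The bound $m$ is therefore needed only per component.

*Proof of Theorem 1(a) and (b).* A fixed program has a polynomial grounding and boundedly many predicates, so (a) follows from Proposition 1.

For (b), view $(\mathcal D,A)$ as a structure over the constants of $\Pi\cup\mathcal D$, with those of $\Pi$ distinguished. The structures in which $A$ is an answer set form an isomorphism-closed class in P. By Fagin's theorem it is defined by a sentence $\exists\bar R\,\varphi$ with $\varphi$ first-order.

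Let $\Pi'$ collect the constants in a domain predicate. It guesses the relations $\bar R$ and the head predicates of $\Pi$ by pairs of mutually negated rules. It evaluates $\varphi$ by nonrecursive rules, with one predicate per subformula, and enforces $\varphi$ by a constraint. This program has the required properties. □

Since $\Pi'$ has no positive cycles, its supported models are its answer sets [12], so it needs no UFS check of any kind.

## 4 Encoding Choices by Counting

We next develop gadgets that force a countermodel to make many independent choices.

### 4.1 Selectors

**Definition 3 (System).** A *system* consists of a finite set $V$ of variables including $\top$ and $\bot$, clauses $x\wedge y\to z$ over $V$, and one or two *ports*. A port has

- a source $g\in\mathcal S$ and an input $\mathbf F$,
- for every membership $e\in F_i$, a variable to which this membership is *wired*, and
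- a set of *tests* $(\bar a,x)$ with $x\in V$.

At least one test of the system must have $x=\bot$. For $Y\subseteq V$, the input $\mathbf F[Y]$ keeps the memberships wired to variables in $Y$. The set $Y$ is a *solution* if it contains $\top$ but not $\bot$, satisfies the clauses, and contains $x$ for every test $(\bar a,x)$ with $g(\mathbf F[Y],\bar a)=g(\mathbf F,\bar a)$.

We freely use longer definite clauses, which can be split with auxiliary variables. A single program handles all systems.

**Lemma 2.** *There is a normal program $\Pi_{\mathcal S}$ over $\mathcal S$ with the following property. From any system one can compute in polynomial time a database and a compatible set whose countermodels correspond bijectively to the solutions.*

*Proof.* The program contains
$$on(\top).\qquad on(Z)\leftarrow clause(X,Y,Z),on(X),on(Y).\qquad on(X)\leftarrow var(X),on(\bot).$$
For every $g\in\mathcal S$ it also contains two copies of the following rules, for $1\le i\le r$. Each copy has its own predicates $u_i$, $wire_i$, $pos$ and $neg$.
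$$\begin{aligned}u_i(E)&\leftarrow wire_i(E,X),on(X).\\ on(X)&\leftarrow wire_i(E,X),u_i(E).\\ on(X)&\leftarrow pos(\bar E,X),\&g[u_1,\dots,u_r](\bar E).\\ on(X)&\leftarrow neg(\bar E,X),\mathrm{not}\ \&g[u_1,\dots,u_r](\bar E).\end{aligned}$$
The database $\mathcal D$ lists the variables, clauses and wires, using one copy per port. It lists a test under $pos$ if $g(\mathbf F,\bar a)=1$, and under $neg$ otherwise. Let $A$ consist of $\mathcal D$, all $on(x)$ with $x\in V$, and, for each port, all $u_i(e)$ with $e\in F_i$.

With the external atoms fixed to their values under $A$, every test rule fires. This derives $on(\bot)$ and then exactly $A$, so $A$ is compatible.

The reduct consists of $\mathcal D$ and all rule instances whose database atoms lie in $\mathcal D$. For a model $B\subseteq A$ of it, put $Y=\{x\mid on(x)\in B\}$. The wiring rules say precisely that each port has input $\mathbf F[Y]$, so $Y$ determines $B$. Moreover $B\ne A$ iff $\bot\notin Y$. The remaining rules express the other conditions on a solution. □

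**Definition 4 (Selector).** A *$(k,N)$-selector* is a system with distinguished variables $z_{i,j}$, for $1\le i\le k$ and $1\le j\le N$, such that

1. every solution contains, for each $i$, some $z_{i,j}$, and
2. for each map $\phi:\{1,\dots,k\}\to\{1,\dots,N\}$, there is a solution whose distinguished variables are exactly the $z_{i,\phi(i)}$.

We call $\mathcal S$ *wild* if for every $\varepsilon>0$ some algorithm, given $n$, builds in time $O(2^{\varepsilon n})$ a $(k,2^d)$-selector with $kd\ge n$.

**Lemma 3.** *If $\mathcal S$ is wild, then the conclusions of Theorem 1(c) hold.*

*Proof.* Given a 3-CNF with $n$ variables, build such a selector and split the variables into $k$ blocks of size at most $d$. Let the indices $j$ enumerate the assignments to each block, with repetitions if necessary.

For each literal $\lambda$ add a variable $x_\lambda$, and add $z_{i,j}\to x_\lambda$ whenever assignment $j$ of block $i$ falsifies $\lambda$. For each clause $\lambda\vee\mu\vee\nu$ add $x_\lambda\wedge x_\mu\wedge x_\nu\to\bot$. By Definition 4, the resulting system has a solution iff the formula is satisfiable.

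Lemma 2 thus reduces unsatisfiability to $\mathrm{CHECK}(\Pi_{\mathcal S})$ in time $2^{O(\varepsilon n)}$, with a constant in the exponent that is independent of $\varepsilon$. Membership in P would contradict ETH, and membership in NP would contradict NETH. A rewriting as in (b) would put the problem in NP, since one could guess and verify an answer set of $\Pi'\cup\mathcal D$ that restricts to $A$. □

It remains to prove that a set which is not wild is tame.

### 4.2 Polynomial Patterns

A *ray* of $h=g_\sigma$ is a sequence $\rho(x)=h(v+x\mathbf e_i)$, $x\in\mathbb N$. We refer to the values 0 and 1 as *colours*. We sample sequences on $\mathbb N$ or $\mathbb Z$ along polynomials
$$f(s)=\sum_{j=0}^D c_j\binom sj,\tag{2}$$
where $D\geq1$, $c_1,\dots,c_D\in\mathbb N$, and $c_0$ lies in the domain of the sequence. Recall that every integer-valued polynomial has integer coefficients in this binomial basis.

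**Definition 5 (Pattern).** The pair $(\rho,f)$ *detects* $T\subseteq\{0,\dots,k\}$ *against colour $b$* if, for $0\le s\le k$, we have $\rho(f(s))\ne b$ iff $s\in T$. For $T=\{k\}$ we call $f$ a *$(k,D)$-pattern* of colour $b$. A sequence is *$K$-rigid* if it has no $(k,D)$-pattern with $k\ge KD$.

Horn clauses can evaluate polynomials by using one variable per monomial, as in [6]. Fix $k$, $N$ and $D$. Add the clauses $z_{i,j}\wedge z_{i,j'}\to\bot$ for $j\ne j'$. For each set $\alpha$ of at most $D$ distinguished variables, add a variable $y_\alpha$ and clauses making it equivalent to their conjunction, with $y_\emptyset=\top$. A solution then contains some number $s\le k$ of distinguished variables, and exactly $\binom sj$ variables $y_\alpha$ with $|\alpha|=j$.

Given a ray $\rho(x)=g_\sigma(v+x\mathbf e_i)$ and a polynomial (2), construct a port as follows.

1. Take a tuple $\bar a$ of shape $\sigma$ and $v_j$ further constants in each $F_j$. Wire all these memberships to $\top$.
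2. For every $\alpha$, add $c_{|\alpha|}$ fresh constants to $F_i$, wired to $y_\alpha$. Let $v^*$ now be the vector that counts the members of the input sets outside $\bar a$. It is a point of the ray.
3. For a *padding* $w\in\mathbb N^r$, add $w_j$ fresh constants to each $F_j$, wired to $\bot$.

The single test $(\bar a,\bot)$ then requires precisely that
$$\rho(f(s))\ne g_\sigma(v^*+w).$$
Hence, if $(\rho,f)$ detects $T$ against $b$ and $g_\sigma(v^*+w)=b$, the port enforces $s\in T$.

A padding of the right colour could be very large. The following observation avoids this problem.

**Common padding.** Suppose $T$ is detected against *both* colours on rays of the same $g_\sigma$. Let $v^*$ and $v^{**}$ be the vectors of the two ports. Either port can be padded to $v^*+v^{**}$. Evaluate $g_\sigma$ at this point and use the port for the resulting colour. That port enforces $s\in T$.

Ports that together enforce $s=k$ give a $(k,N)$-selector. For fixed $k$, rays and polynomials, and with bounded or common padding, its size is $O(N^{2D})$. Taking $N=2^{\lceil n/k\rceil}$, we can build it in time $O(2^{\gamma Dn/k})$, where $\gamma$ depends only on $\mathcal S$. So $\mathcal S$ is wild if such constructions exist with $D/k$ arbitrarily small.

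Call $v$ *open* for $h$ if $h$ takes both values on $\{w\mid w\ge v\}$. A ray is *open* if all its points are.

**Lemma 4 (Rigidity).** *If $\mathcal S$ is not wild, then for some $K\ge2$ all open rays of all $g_\sigma$ with $g\in\mathcal S$ are $K$-rigid.*

*Proof.* Otherwise there are $(k,D)$-patterns on open rays with $D/k$ arbitrarily small. Fix one, of colour $b$, on a ray of $h=g_\sigma$. We show that it yields selectors as above.

Suppose there is $W$ such that every open $v$ has some $w\in\{0,\dots,W\}^r$ with $h(v+w)=b$. Since $v^*$ is open, we find a bounded padding by trying all these $w$.

If there is no such $W$, then some open $v$ has no point of colour $b$ in $v+\{0,\dots,k\}^r$. Let $v'\ge v$ be minimal with $h(v')=b$. Then $v'_i-v_i>k$ for some $i$. By minimality, $f(s)=s$ is a $(k,1)$-pattern of colour $1-b$ on the ray from $v'-k\mathbf e_i$ in direction $i$. So common padding applies. □

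## 5 Necessity of the Criterion

To obtain bounds that hold for all rays at once, we pass to their limits. Let $\Omega$ be the set of sequences $\omega:\mathbb Z\to\{0,1\}$ each of whose finite segments occurs in an open ray of some $g_\sigma$ with $g\in\mathcal S$. A pattern involves only a finite segment. Hence, if all open rays are $K$-rigid, so are all members of $\Omega$.

**Definition 6 (Active Prime).** A residue class is *constant* for $\omega$ if $\omega$ has only one colour on it. A prime $p$ is *active* in $\omega$ if there are constant classes $a+M\mathbb Z$ and $a'+M\mathbb Z$ of different colours such that $M$ divides $p^t(a'-a)$ for some $t\geq 1$.

Two active primes allow us to use the polynomials of Barrington, Beigel and Rudich [5], as is done for congruences in [6].

**Lemma 5 (One Prime).** *If two different primes are active in members of $\Omega$, then $\mathcal S$ is wild.*

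*Proof.* Let $p$ be active in $\omega\in\Omega$, witnessed by $a,a',M,t$. Given $k$, let $Q$ be the least power of $p$ exceeding $\sqrt k$. Choose $c\in\mathbb N$ with $k+c\equiv-1\pmod Q$, and put
$$\chi(s)=\binom{s+c}{Q-1}^{p^t}.$$
By (1), for $s\in\mathbb N$ the value $\chi(s)$ is 1 modulo $p^t$ if $s\equiv k\pmod Q$, and 0 modulo $p^t$ otherwise. Accordingly, $a+(a'-a)\chi(s)$ is congruent to $a'$ or to $a$ modulo $M$. Reducing its binomial coefficients modulo $M$ gives a polynomial of the form (2) and degree $O(\sqrt k)$. Exchanging $a$ and $a'$ gives a second one.

The values of both polynomials at $0,\dots,k$ lie in one finite segment of $\omega$, which occurs in a ray. After shifting their constant terms, they detect $\{s\mid s\equiv k\pmod Q\}$ against both colours on that ray. Common padding gives a port that enforces this congruence.

The other prime likewise gives a port that enforces $s\equiv k\pmod{Q'}$, on the same distinguished variables. Since $Q$ and $Q'$ are coprime and $QQ'>k$, the two ports enforce $s=k$. Finally, $D/k=O(1/\sqrt k)$. □

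The next lemma is the core of the proof. Its first two steps find constant classes of prime-power modulus close to every integer. The last two construct a polynomial of very low degree that passes through such classes of one colour, and then reaches a point of the other colour.

**Lemma 6 (Periodicity).** *For every $K\ge2$ and prime $p$ there is a power $q$ of $p$ with the following property. Every $K$-rigid sequence $\omega:\mathbb Z\to\{0,1\}$ in which no prime other than $p$ is active has period $q$.*

*Proof.* Rigidity with $D=1$ gives:

(R) If $K$ consecutive terms of an increasing arithmetic progression have the same colour, then so do all later terms.

Let $W$ be given for $K$ by van der Waerden's theorem, and put $M=W!$.

*Step 1: every class modulo $d$ contains a constant class modulo $dM$.*

Any $W$ consecutive members of the class contain a monochromatic $K$-term progression with difference $d\delta$, where $\delta\le W$. By (R), it remains monochromatic indefinitely to the right. Choose these members further and further to the left. Only finitely many classes modulo the numbers $d\delta$ can arise, so one arises infinitely often. That class is constant, and it contains a class modulo $dM$.

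*Step 2: if $a+m\mathbb Z$ is constant and $m=m'\ell^j$, where $\ell\ne p$ is a prime not dividing $m'$, then $a+m'\mathbb Z$ is constant.*

Let $b$ be the colour of $a+m\mathbb Z$. Call an integer *regular* if it lies in some constant class.

First let $y\in a+m'\mathbb Z$ be regular. Then $y+n\mathbb Z$ is constant for some multiple $n$ of $m$. Write $n=n'\ell^{j'}$ with $\ell\nmid n'$. Choose $y'$ with $y'\equiv y\pmod{n'}$ and $y'\equiv a\pmod{\ell^{j'}}$. Then $y'+n\mathbb Z\subseteq a+m\mathbb Z$, and $n$ divides $\ell^{j'}(y'-y)$. As $\ell$ is not active, $\omega(y)=b$.

Now let $x\in a+m'\mathbb Z$ be arbitrary. There is a positive $d\in m'\mathbb Z$ such that $x-d,\dots,x-Kd$ are all regular. To find it, let $d$ range over $m'\mathbb Z$ and treat $i=1,\dots,K$ in turn. As $d$ ranges over a residue class, so does $x-id$. By Step 1, we can restrict $d$ to a subclass on which $x-id$ is regular. Any positive member of the final class will do.

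These $K$ integers lie in $a+m'\mathbb Z$, so they have colour $b$. By (R), $\omega(x)=b$. This proves Step 2.

Choose $t\ge1$ at least as large as the exponent of $p$ in $M$. Applying Step 1, and then Step 2 for each prime $\ell\ne p$ dividing $M$, we obtain:

(H) Every class modulo $p^i$ contains a constant class modulo $p^{i+t}$.

*Step 3: choice of constant classes.*

Put $\pi=p^{t-1}(p-1)$ and $E=2t+\pi$. For $L\ge1$ put
$$G=EL^2+1,\qquad H=G+E,\qquad J=L(L+1)H,\qquad D=(L+2)H.$$
Since $D=O(L^3)$, we can fix $L$ with $k:=p^L\ge KD$. Set $q=p^{J+t}$. This number depends only on $K$ and $p$.

Suppose some class $C$ modulo $q$ is not constant. For each *level* $i\in\{0,\dots,J\}$, use (H) to choose a constant class $C_i$ modulo $p^{i+t}$ inside the class modulo $p^i$ that contains $C$. Give level $i$ the colour of $C_i$.

We claim that there are levels $i_0<\dots<i_L$ of a single colour $b$ whose gaps $\delta_\mu=i_\mu-i_{\mu-1}$, with $\delta_{L+1}=0$, satisfy
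$$\delta_\mu\ge\delta_{\mu+1}+E\quad(1\le\mu\le L),\qquad\delta_1\le(L+1)H.\tag{3}$$
This is a variant of the descending waves of [7].

If some $G$ consecutive levels have the same colour, take $\delta_\mu=(L+1-\mu)E$ among them. These gaps sum to at most $G-1$.

Otherwise any $G$ consecutive levels show both colours. Start with $i_0=0$, and successively choose levels of its colour with
$$(L+1-\mu)H\le\delta_\mu<(L+1-\mu)H+G.$$
All levels considered are at most $J$, and (3) holds because $H-G=E$. This proves the claim.

*Step 4: construction of a pattern.*

Put $\delta_0=\delta_1+E$. By (3), for each $0\le\mu\le L$ there is a multiple $D_\mu$ of $\pi$ with
$$\delta_{\mu+1}+t\le D_\mu\le\delta_\mu-t.$$
In particular $1\le D_\mu\le D$.

Let $\lambda,\mu\in\{0,\dots,L\}$. Since the gaps decrease, $\lambda>\mu$ implies $i_\lambda-i_\mu\le(\lambda-\mu)(D_\mu-t)$, and $\lambda<\mu$ implies $i_\mu-i_\lambda\ge(\mu-\lambda)(D_\mu+t)$. In both cases,
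$$i_\mu+(\lambda-\mu)D_\mu\ge i_\lambda+t\qquad(\lambda\ne\mu).\tag{4}$$
Taking $\lambda=0$ shows that $i_\mu-\mu D_\mu\ge0$ for $\mu\geq1$, and this is trivial for $\mu=0$.

As $C$ is not constant, we can pick $x\in C$ with $\omega(x)\ne b$. Write $C_{i_\mu}=x+a_\mu p^{i_\mu}+p^{i_\mu+t}\mathbb Z$ with $a_\mu\in\mathbb Z$, and define the integer polynomial
$$F(y)=x+\sum_{\mu=0}^La_\mu\,p^{\,i_\mu-\mu D_\mu}\,y^{D_\mu}.$$
Then $F(0)=x$. For $1\le y\le k$, write $y=p^\lambda y'$ with $p\nmid y'$, so that $\lambda\le L$. By (4), every summand with $\mu\ne\lambda$ is divisible by $p^{i_\lambda+t}$. The remaining summand is $a_\lambda p^{i_\lambda}(y')^{D_\lambda}$, and $(y')^{D_\lambda}\equiv1\pmod{p^t}$ by Euler's theorem. Hence $F(y)\in C_{i_\lambda}$, and $\omega(F(y))=b$.

Expand $f(s)=F(k-s)$ in the binomial basis. Add multiples of $q$ to $c_1,\dots,c_D$ to make them nonnegative, and then change $c_0$ by a multiple of $q$ to restore $f(k)=x$. No value changes modulo $q$, and the modulus of every $C_i$ divides $q$. Thus $f$ is a $(k,D)$-pattern with $k\ge KD$, contradicting rigidity.

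Therefore every class modulo $q$ is constant. □

We now transfer periodicity from the limits back to the sources.

**Proposition 2 (Eventual Periodicity).** *If $\mathcal S$ is not wild, then there is a prime power $q_0$ such that $g_\sigma(v+q_0\mathbf e_i)=g_\sigma(v)$ for all $g\in\mathcal S$, all shapes $\sigma$, and all $v$ and $i$ with $v_i\ge q_0$.*

*Proof.* By Lemmas 4–6, all members of $\Omega$ have a common period $q$ that is a power of a prime $p$. If no prime is active, any $p$ can be used.

There is $c'$ such that $\rho(x+q)=\rho(x)$ for all open rays $\rho$ and all $x\ge c'$. Otherwise, choose violations $(\rho_n,x_n)$ with $x_n\to\infty$. A subsequence of the shifted sequences $x\mapsto\rho_n(x_n+x)$ converges pointwise. Its limit $\omega$ lies in $\Omega$ and has $\omega(0)\ne\omega(q)$, a contradiction.

For each $g_\sigma$, the non-open points form an upward closed set. By Dickson's lemma, one number $c$ bounds all coordinates of the minimal elements of these sets. Consequently:

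(O) If $v$ is open and $v_i\ge c$, then the ray from $v$ in direction $i$ is open.

Let $v_i\ge c+c'$, and obtain $v'$ from $v$ by lowering coordinate $i$ to $c$. If $v'$ is open, then (O) and the choice of $c'$ give $g_\sigma(v+q\mathbf e_i)=g_\sigma(v)$. Otherwise $g_\sigma$ is constant above $v'$, and the same equation holds. Any power $q_0\ge\max(q,c+c')$ of $p$ is as required. □

It remains to deal with the arguments of the sources. A failure of convexity there can be replicated over many argument tuples within a single input.

**Proposition 3.** *If $\mathcal S$ is not wild, then it is tame.*

*Proof.* Take $q_0$ from Proposition 2. Let $q$ be a power of the same prime with $q\ge q_0+l$, where $l$ bounds the number of arguments of the sources. Write $\mathbf P\approx\mathbf P'$ if, for each $i$, the numbers $|P_i|$ and $|P'_i|$ are equal, or are both at least $q$ and congruent modulo $q$. By Proposition 2, the value of a source depends only on the shape of its argument tuple and the $\approx$-class of its input.

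Suppose a $q$-chain and a tuple $\bar a$ satisfy $g(\mathbf X,\bar a)=g(\mathbf A,\bar a)\ne g(\mathbf B,\bar a)$. Then $\mathbf X\approx\mathbf B$. Given $n$, build a port as follows. Start with the input $\mathbf A$, wiring the memberships of $\mathbf B$ to $\top$ and all others to $\bot$.

For each $j\in\{0,\dots,n\}$ and each moved constant $e$ in $\bar a$, add $q$ fresh copies of $e$, each of type $\mathrm{tp}_{\mathbf A}(e)$. Wire their membership in $F_i$ to

- $\top$, if $i\in\mathrm{tp}_{\mathbf X}(e)$;
- $z_{j,1}$, if $i\in\mathrm{tp}_{\mathbf B}(e)\setminus\mathrm{tp}_{\mathbf X}(e)$;
- $\bot$, otherwise.

Let $\bar a_j$ result from $\bar a$ by replacing each moved constant with its first copy for $j$.

Because of its twins, a moved constant belongs only to sets $A_i$ and $B_i$ of size at least $q$. Copies are added in multiples of $q$. Therefore $\mathbf F\approx\mathbf A$, and $\mathbf F[Y]\approx\mathbf B\approx\mathbf X$ whenever $\top\in Y$ and $\bot\notin Y$.

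The shape of $\bar a_j$ in $\mathbf F$ is that of $\bar a$ in $\mathbf A$. Its shape in $\mathbf F[Y]$ is that of $\bar a$ in $\mathbf B$ if $z_{j,1}\in Y$, and that of $\bar a$ in $\mathbf X$ otherwise. Hence
$$g(\mathbf F[Y],\bar a_j)=g(\mathbf F,\bar a_j)\quad\text{iff}\quad z_{j,1}\notin Y.$$
The tests $(\bar a_0,\bot)$ and $(\bar a_j,z_{j,2})$ for $j\ge1$ thus express exactly $z_{0,1}$ and the disjunctions $z_{j,1}\vee z_{j,2}$. With $z_{0,1}$ as an auxiliary variable, this is an $(n,2)$-selector of linear size. So $\mathcal S$ is wild, contrary to the assumption. □

Proposition 3 and Lemma 3 prove Theorem 1(c). Without arguments, the criterion takes a particularly simple form.

**Corollary 1 (Aggregates).** *Let $\mathcal S$ be a finite set of polynomial-time counting sources without arguments. Then $\mathcal S$ is tame iff there is a prime power $q$ such that*
$$g(v+q\mathbf e_i)=g(v)\qquad\text{for all }g\in\mathcal S\text{ and all }v,i\text{ with }v_i\ge q.$$
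*Under ETH, this holds iff $\mathrm{CHECK}(\Pi)$ is in P for every normal program $\Pi$ over $\mathcal S$.*

*Proof.* The equation gives $g(\mathbf X)=g(\mathbf B)$ in every $q$-chain, so it implies tameness.

Conversely, let $g$ be convex modulo $q$, and suppose that $v_i\ge q$ and $g(v)\ne g(v+q\mathbf e_i)$. For any $w\ge v+q\mathbf e_i$, pairwise disjoint input sets give a $q$-chain with size vectors $v$, $v+q\mathbf e_i$ and $w$. Hence $g(w)\ne g(v)$. Thus $v$ is open and $v+q\mathbf e_i$ is not. Statement (O), which uses only Dickson's lemma, gives $v_i<c$. Replacing $q$ by a large enough power of the same prime yields the equation.

The last claim follows from Theorem 1. □

*Example 3.* Under ETH, each of the sources "$|P_1|\ge|P_2|$", "$|P|$ is prime" and "the exponent of 2 in $|P|+1$ is even" gives some fixed program a superpolynomial check. Parity and divisibility by 3 are separately tame, but not jointly. By Proposition 1 and the decomposition of [8], the check stays polynomial if they do not lie on cycles of the same component.

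## 6 Calls to Monotonic Sources

When a source is remote or expensive, the number of calls to it is a natural measure of cost. The next result is not restricted to counting sources.

Let $\mathcal F$ be a known family of proper subsets of a finite set $V$, such as the countermodels of the known part of a program. An unknown source computes a monotonic map $\Gamma:2^V\to2^V$ with $\Gamma(V)=V$, and one call returns one value $\Gamma(Y)$. The task is to decide whether some $Y\in\mathcal F$ satisfies $\Gamma(Y)\subseteq Y$.

In allusion to the Oddtown problem, call an antichain in $\mathcal F$ a *town* if no intersection of two or more of its members lies in $\mathcal F$. Let $\nu$ be the largest size of a town.

**Proposition 4 (Number of Calls).** *The optimal worst-case number of calls made by a deterministic algorithm lies between $\nu$ and $|V|\nu$.*

*Proof.* For the lower bound, let $B_1,\dots,B_\nu$ be a town and put $I(Y)=\{i\mid Y\subseteq B_i\}$. Define $\Gamma_0(Y)=\bigcap_{i\in I(Y)}B_i$ if $|I(Y)|\ge2$, and $\Gamma_0(Y)=V$ otherwise. Let $\Gamma_i$ agree with $\Gamma_0$, except that $\Gamma_i(Y)=B_i$ when $I(Y)=\{i\}$. These maps are monotonic, since $I(Y)$ shrinks as $Y$ grows.

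A proper subset $Y$ with $\Gamma_0(Y)\subseteq Y$ is an intersection of at least two members of the town, so the answer for $\Gamma_0$ is no. The answer for $\Gamma_i$ is yes, as $\Gamma_i(B_i)=B_i$. Each call distinguishes $\Gamma_0$ from at most one $\Gamma_i$. Thus $\nu$ calls are necessary.

For the upper bound we collect implications, as in query learning of Horn formulas [3]. Call $Y$ *admissible* if it contains $\Gamma(Y')$ for every previously queried $Y'\subseteq Y$. Admissible sets are closed under intersection, and by monotonicity they include all $Y$ with $\Gamma(Y)\subseteq Y$. Repeatedly query a minimal admissible $Y\in\mathcal F$. Answer yes if $\Gamma(Y)\subseteq Y$, and answer no when $\mathcal F$ has no admissible member.

No set is queried twice. Consider two or more queried sets of equal size. Their intersection is a proper subset of the earliest one, and it was admissible when that one was chosen. By minimality it is not in $\mathcal F$. So the queried sets of each of the $|V|$ possible sizes form a town. □

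*Proof of Theorem 1(d).* Add the rule $on(X)\leftarrow var(X),\&\Gamma[on](X)$ to $\Pi_{\mathcal S}$. The candidate from Lemma 2 remains compatible. Its countermodels now correspond to the solutions $Y$ with $\Gamma(Y)\subseteq Y$.

By Proposition 3, $\mathcal S$ is wild. In a $(k,2^d)$-selector with $kd\geq n$, choose one solution for each map $\phi$ as in Definition 4. These solutions are incomparable. An intersection of two or more of them contains, for some $i$, none of the $z_{i,j}$, so it is not a solution. They therefore form a town of size at least $2^n$.

By Proposition 4, at least $2^n$ calls are needed on databases of size $2^{O(\varepsilon n)}$. Since $\varepsilon>0$ is arbitrary, no polynomial bounds the number of calls. □

## 7 Conclusion

For fixed normal HEX-programs over finitely many polynomial-time counting sources, one condition answers three questions. Convexity modulo a common prime power characterizes polynomial UFS checking under ETH, elimination of the check by rewriting under NETH, and, unconditionally, polynomial deterministic call complexity in the presence of monotonic black-box sources.

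The criterion of [8] and its refinement by semantic dependencies [10] identify cycles that are absent or only apparent. Our criterion also applies when the cycles are real. Ordered completion [4] removes the foundedness condition for convex aggregates, whereas the general translation of non-convex aggregates in [2] introduces disjunction. Theorem 1(b) covers non-convex sources without disjunction. This is consistent with [1], because a fixed program bounds the number of input predicates. For Horn formulas with a congruence constraint, the distinction between prime powers and other moduli is due to [6], building on [16]. There periodicity is part of the problem statement. Here it is derived, in Lemma 6 and Proposition 2, and the classification also covers sources with several inputs and with arguments.

Several questions remain open. We have not classified sources that interpret their constants numerically or depend on the overlaps of their inputs, nor programs that use each source in one polarity only. The exponent in Proposition 1 grows with the modulus and the number of input predicates, and the rewriting relies on Fagin's theorem. A direct rewriting with small groundings would be the next step towards an implementation.
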